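# Three-Way Arrays: Uniqueness of Minimum-Norm Trilinear Decompositions of Large Tall Arrays, with No Condition on Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kruskal's theorem and its successors show that a decomposition of an array into triads is unique when the number $R$ of triads is small enough. We prove a uniqueness theorem with no upper bound on $R$. Consider real $I\times J\times K$ arrays with $K\ge IJ$, where $I$ and $J$ are very large and of comparable size. For every $R$ and almost every such array, least-squares fitting of a triple product $[A,B,C]$ with the ridge penalty $\|A\|^2+\|B\|^2+\|C\|^2$ has exactly one solution, apart from the order and signs of the columns. Almost every such array also has exactly one exact decomposition of minimum norm, although it has a continuum of exact decompositions. The same holds when the penalty is the sum of the $p$th powers of the norms of the triads, for any $0<p<1$, with a size requirement that depends on $p$. For $p=1$ and large $R$, uniqueness fails on an open set of arrays.

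## I. INTRODUCTION

Let $X$ be a real $I\times J\times K$ array, with $I\le J$. A *dyad* is a product $a\otimes b$, and a *triad* is a product $a\otimes b\otimes c$. The triple product $[A,B,C]$ is the sum of the triads formed from corresponding columns of three matrices. All norms are Euclidean. We regard $X$ also as an $IJ\times K$ matrix, and call it *tall* if $K\ge IJ$.

Kruskal [10] explained why trilinear models escape the rotation problem of factor analysis: if there are few enough triads, their sum determines them. His condition has been weakened [11], and has recently been made algorithmic [14]. But every result of this kind must stop at some value of $R$. For tall arrays with $I\ge3$, a generic sum of $R$ triads has a unique complex decomposition only up to $R=(I-1)(J-1)$ [3]. At $R=IJ$, which is the rank of almost every tall array, every basis of dyads yields an exact decomposition.

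We show that the penalty commonly added to the fitting problem removes this limit. Fix $0<p\le1$. For a list of triads $t_1,\dots,t_R$ and $\lambda>0$, let

$$\Phi=\frac1{2\lambda}\Big\|X-\sum_r t_r\Big\|^2+\frac1p\sum_r\|t_r\|^p. \tag{1}$$

For $\lambda=0$ we drop the first term and require $\sum t_r=X$. A *solution with at most $R$ triads* is a list which minimizes $\Phi$. Zero triads and the order of the list are ignored. By compactness a solution exists, provided that $R\ge IJ$ when $\lambda=0$.

For $p<1$ put

$$\nu=\frac{2-p}{1-p}.$$

Our size requirement is

$$K\ge IJ,\qquad I\ge\big(100\,\nu\,(1+J/I)\big)^8. \tag{2}$$

We prove (Theorem 2b) that under (2), almost every $X$ has exactly one solution for every admissible $R$. For $p=1$ this is false (Theorem 3).

The proof starts by eliminating the third factor. What remains depends on the matrices $qq'$, where $q$ is a dyad and the prime means transpose. These are four-way objects, and they lie in a space of dimension about $I^2J^2/4$. On the other hand, no local minimum has more than $\nu IJ$ triads (Theorem 1). So the number of terms is small for the four-way problem, even when it is too large for the three-way problem.

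The main difficulty is that the fitted dyads need not be generic merely because the data are. It is overcome by the Tangent Lemma of Section V, which concerns arbitrary analytic families of dyads.

### Application to Minimum-Norm Decomposition

Take $\lambda=0$. Under (2), almost every array has a single decomposition which minimizes $\sum\|t_r\|^p$ among all decompositions of all lengths. It has between $IJ$ and $\nu IJ$ triads. Being unique, it commutes with orthogonal changes of coordinates in each mode.

For a matrix, the same minimum is attained by the singular value decomposition. Three-way analogues have been sought through the nuclear norm, which is the case $p=1$ [5, 9]. The decomposition in [5] exists only for special arrays. Nuclear decompositions always exist [9], but Theorem 3 shows that they can be nonunique with positive probability.

### Application to Statistics

Unpenalized least-squares fits can fail to exist [6]. The ridge penalty guarantees existence, and it is equivalent to (1) with $p=2/3$ [2]. In the bilinear model the ridge penalty leaves the factors freely rotatable. Theorem 2a says that in the trilinear model, under (2), it fixes them almost surely. No model is assumed for the data beyond the existence of a density, and any number of components may be requested.

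The closest earlier results known to us concern unpenalized approximation. Qi, Michałek and Lim [13] show that best complex approximations almost always exist and avoid any given proper subvariety of the model. They also show that this principle fails over the reals. Qi, Comon and Lim [12] obtain uniqueness of the decomposition of a best nonnegative approximation for $R\le3$, and under a further hypothesis for larger $R$. Neither applies where the fitted array has a continuum of decompositions.

The limits of our result should be noted. The constant in (2) is far beyond practical sizes: for the ridge penalty with $I=J$ it asks for $I\ge800^8$. We prove nothing about uniqueness for small or cubical arrays. We give no algorithm, and we do not assert that the solution recovers a planted set of components.

## II. A BOUND ON THE NUMBER OF TRIADS: THEOREM 1

From here on we assume that $X$ has rank $IJ$ as a matrix. This excludes only a null set of tall arrays. A *local solution* is a list of nonzero triads which minimizes $\Phi$ among nearby admissible lists of the same length. Every solution is a local solution.

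We first eliminate the third factor, in the manner of [1]. Define $s$ by $1/p=1/s+1/2$, so that $0<s<2$ and $\nu=4/(2-s)$ when $p<1$. For a triad $t=q\otimes c$, with $q$ a dyad, Young's inequality gives

$$\|t\|^p/p\le\|q\|^s/s+\|c\|^2/2.$$

Equality holds when the factors are scaled so that $\|q\|^s=\|c\|^2$. So we may replace the penalty in (1) by the sum of these right-hand sides.

Regard dyads as vectors of length $IJ$, and put

$$x_r=q_rq_r',\qquad S=\sum_r x_r,\qquad E=(\lambda\,\mathrm{Id}+S)^{-1},\qquad M=XX'.$$

When $\lambda=0$, the matrix $S$ is invertible because the $q_r$ must span the columns of $X$. For fixed dyads, the problem in the $c_r$ is strictly convex, and its solution $c_r=X'Eq_r$ is continuous in the dyads. Substituting it leaves

$$f_M(x_1,\dots,x_R)=\tfrac12\operatorname{tr}(ME)+\sum_r\rho(x_r),\qquad \rho(x)=(\operatorname{tr}x)^{s/2}/s. \tag{3}$$

Each $x_r$ ranges over the manifold

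$$\mathcal X=\{qq':q\text{ a nonzero dyad}\}.$$

Thus each local solution gives a local minimum of $f_M$ with the same value, and is recovered from it by $t_r=x_rEX$. Global minima of $\Phi$ and of $f_M$ correspond exactly.

Put $G=EME$. The gradient of the first term of (3) with respect to $S$ is $-G/2$. Hence at a local minimum, each $x_r$ is a critical point on $\mathcal X$ of one and the same function,

$$h_G(x)=\rho(x)-\tfrac12\langle G,x\rangle. \tag{4}$$

The following bound is in the spirit of the sparsity of local minima in [15].

**THEOREM 1.** *Suppose $p<1$. At a local minimum of $f_M$, every set $P$ of indices satisfies*

$$|P|\le\nu\dim\operatorname{span}\{q_r:r\in P\}.$$

*In particular, a local solution has at most $\nu IJ$ triads.*

*Proof.* Replace $x_r$ by $(1+\delta)x_r$. The first derivative in $\delta$ vanishes at $0$, so $q_r'Gq_r=\|q_r\|^s$. The second derivative is

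$$(q_r'Gq_r)(q_r'Eq_r)-\tfrac{2-s}4\|q_r\|^s,$$

and it is nonnegative. Hence $q_r'Eq_r\ge1/\nu$.

Let $S_P=\sum_{r\in P}x_r$. Summing over $P$ gives $|P|/\nu\le\operatorname{tr}(ES_P)$. Since $0\preceq S_P\preceq E^{-1}$, this trace is at most the rank of $S_P$. ∎

## III. UNIQUENESS OF PENALIZED DECOMPOSITIONS: THEOREMS 2a–c

We state three theorems in increasing order of strength. In each of them $p<1$ and $\lambda$ are fixed, and (2) is assumed. "Almost every" refers to Lebesgue measure.

**THEOREM 2a.** *Let $\lambda>0$, and assume (2) with $\nu=4$. For almost every $X$ and every $R$, the matrices $A,B,C$ with $R$ columns which minimize*

$$\|X-[A,B,C]\|^2+\lambda\big(\|A\|^2+\|B\|^2+\|C\|^2\big)$$

*are unique up to a common permutation of the columns and changes of sign.*

**THEOREM 2b.** *Let $\lambda\ge0$. For almost every $X$ and every $R$ (every $R\ge IJ$ if $\lambda=0$), there is exactly one solution with at most $R$ triads. It is the same for all $R\ge\nu IJ$.*

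**THEOREM 2c.** *Let $\lambda\ge0$. For almost every $X$, there are only finitely many local solutions of all lengths together, and no two of them have the same value of $\Phi$. At each of them the Hessian of $f_M$ is positive definite.*

*Proof that Theorem 2c ⇒ Theorem 2b ⇒ Theorem 2a.* Solutions exist and are local solutions. So Theorems 1 and 2c give Theorem 2b.

Next, $\|a\|^2+\|b\|^2+\|c\|^2\ge3\|a\otimes b\otimes c\|^{2/3}$, with equality exactly when the three norms agree. So the problem in Theorem 2a is (1) with $p=2/3$, and each triad determines its factors up to sign. ∎

*Proof of Theorem 2c.* Since $K\ge IJ$, the map $X\mapsto M$ is a submersion on matrices of rank $IJ$. It therefore suffices to treat almost every positive definite $M$. By Theorem 1, only finitely many lengths occur.

All the conditions considered here are definable in the real exponential field. We use the following standard facts about such sets and maps [7, 8]:

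- A definable set of positive measure has interior.
- A definable set of isolated points is finite.
- Definable choices are possible.
- A definable map on an open set is analytic on some smaller open set.

We also shrink open sets freely, so as to make the ranks of finitely many analytic matrices constant.

*Step 1: branches.* A *branch* is an analytic map $\theta=(x_1,\dots,x_R)$ on an open set of matrices $M$, such that $\theta(M)$ minimizes $f_M$ on a fixed open product set $\mathcal N_1\times\dots\times\mathcal N_R$ containing it. Suppose that local minima with some definable property exist for a set of $M$ of positive measure. By choosing a minimum and a radius of minimality, and then shrinking, we obtain a branch with that property.

On a branch, let $T_r$ be the tangent space to $\mathcal X$ at $x_r$, and let $T=\bigoplus T_r$. Let $\Gamma$ be the map on $T$ which adds the components, and let $W\subset T$ be the image of $d\theta$.

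Let $D_r$ be the Hessian of $h_G$ at $x_r$, and let $D=\bigoplus D_r$. Let $\Psi$ be the Hessian of $\frac12\operatorname{tr}(ME)$ with respect to $S$. The Hessian of $f_M$ is

$$H=D+\Gamma'\Psi\Gamma,$$

and it is positive semidefinite.

Put $w=d\theta(dM)$, and differentiate the condition that each $x_r$ is critical for $h_G$. Since $dG=E\,dM\,E-2\Psi\Gamma w$, we get

$$Dw=\tfrac12\Gamma'dG,\qquad Hw=\tfrac12\Gamma'(E\,dM\,E). \tag{5}$$

Thus $HW=\operatorname{im}\Gamma'$. It follows that $\ker H\subset\ker\Gamma$, and then that $\ker H\subset\ker D$.

Let $P$ be the set of $r$ for which $D_r$ is singular. After shrinking, $P$ is constant on the branch. We claim that

$$P=\emptyset\quad\Longleftrightarrow\quad dG\text{ is invertible}. \tag{6}$$

Suppose $P=\emptyset$ and $dG=0$. Then (5) gives $w=0$, so $dS=0$. Since $M=E^{-1}GE^{-1}$, also $dM=0$. Conversely, by Sard's theorem $h_G$ has only nondegenerate critical points for almost every $G$. So if $P\ne\emptyset$, the image of $G$ has no interior, and $dG$ is nowhere invertible.

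Steps 2–4 show that $P$ is always empty. Suppose not, and choose a branch for which $P$ is nonempty and as small as possible. A subscript $P$ denotes projection or restriction to the indices in $P$. Write $L_P$ for the image of $\Gamma_P$ and $N_P$ for its kernel.

*Step 2: a spanning property.* We claim that

$$W_P+N_P=T_P. \tag{7}$$

On $N_P$ the forms $D$ and $H$ agree. So $D$ is positive semidefinite there, and its null vectors in $N_P$ lie in $\ker H\subset\ker D$. Hence, given $v\in T_P$, there is $k\in N_P$ such that $v-k$ is $D$-orthogonal to $N_P$. That is, $D_P(v-k)=\Gamma_P'\Delta$ for some symmetric matrix $\Delta$.

The other $D_r$ are invertible, so $v-k$ extends to a vector $\tilde v\in T$ with $D\tilde v=\Gamma'\Delta$. Then $H\tilde v\in\operatorname{im}\Gamma'=HW$, so $\tilde v\in W+\ker H$. Finally, $\ker H\subset\ker\Gamma\cap\ker D\subset N_P$. This proves (7).

*Step 3: we may assume that $\theta_P$ is a function of $S_P$.* The list $\theta_P(M)$ minimizes $\sum_{r\in P}\rho(x_r)$ among the lists in $\prod_{r\in P}\mathcal N_r$ with sum $S_P(M)$. Any other such minimizer can be substituted for it without changing $f_M$, $S$ or $G$.

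The map $M\mapsto S_P$ has constant rank, so it has a local analytic right inverse $\sigma$ defined on its image. Replace $\theta_P(M)$ by $\theta_P(\sigma(S_P(M)))$, and keep the other components. This gives a branch with the same $G$.

After shrinking, the set of singular indices of the new branch is contained in $P$, and it is nonempty by (6). By minimality it equals $P$. So (7) holds for the new branch too.

*Step 4: singular directions.* By (7), the differential of $S_P$ has image $L_P$. The level sets of $S_P$ therefore have codimension $\dim L_P$.

On a level set, $\theta_P$ is constant. Since its components stay critical, $G$ stays in a translate of $L_P^\perp$. Moreover $G$ is an immersion on the level set: if $dG=0$, then (5) shows that the other components are stationary too, so $dS=0$ and $dM=0$. By comparing dimensions, $G$ covers an open subset of that translate.

Fix $r\in P$. For $\Delta\in L_P^\perp$, let $Q_\Delta$ be the Hessian at $x_r$ of the function $\langle\Delta,\cdot\rangle$ on $\mathcal X$. We have shown that $D_r+Q_\Delta$ has the same rank as $D_r$ for all small $\Delta\in L_P^\perp$.

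We now use a familiar argument about spaces of matrices of bounded rank. Split $T_r$ into $\ker D_r$ and a complement, indexed by $0$ and $1$. Constancy of the rank says that the Schur complement

$$Q_{00}-Q_{01}(D_{11}+Q_{11})^{-1}Q_{10}$$

vanishes. Its terms of first and second order in $\Delta$ give $Q_{00}=0$ and $Q_{01}D_{11}^{-1}Q_{10}=0$.

Choose a nonzero $u_r\in\ker D_r$, depending analytically on $M$. The linear forms $Q_\Delta(u_r,\cdot)$ vanish on $\ker D_r$, and they form an isotropic subspace for $D_{11}^{-1}$. This subspace has dimension at most $\frac12\dim T_r<(I+J)/2$. So there is a subspace of $T_r$, of codimension less than $(I+J)/2$, on which $Q_\Delta(u_r,\cdot)=0$ for every $\Delta\in L_P^\perp$.

The vector $u_r$ is not a multiple of $x_r$. Indeed, since $s\ne2$, the second derivative of $h_G$ along the ray through $x_r$ is nonzero at $x_r$.

We pass to the notation of Section V. Choose analytic factors $q_r=a_r\otimes b_r$, and put $e_r=a_r+b_r$. Identify $(aa')\otimes(bb')$ with the polynomial $a^2b^2$, so that $x_r=[e_r^4]/6$. Lift tangent vectors to $U$. The additional direction $a_r-b_r$ at each index lies in the kernel of the summation map. For $\Delta\in L_P^\perp$ we have

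$$Q_\Delta(u,w)=2\langle\Delta,[e_r^2uw]\rangle.$$

For the family $(e_r)_{r\in P}$, Theorem 1 is hypothesis (i) of the Tangent Lemma, and (7) is hypothesis (ii). The vectors $u_r$ satisfy (iii), and (2) is the size hypothesis. The lemma says that this is impossible.

Consequently, for almost every $M$, all the $D_r$ are nonsingular at every local minimum. Since $\ker H\subset\ker D$, the Hessian $H$ is positive definite. The local minima are therefore isolated, and finite in number.

*Step 5: there are no ties.* Otherwise there are two branches $\theta$ and $\theta^*$, on a common open set, which have equal values and differ as unordered lists. The gradient in $M$ of the value of a branch is $E/2$. So the two branches have the same $E$, and hence the same $S$ and $G$. By (6), we may use $G$ as the independent variable.

Put $y_r=x_r/\operatorname{tr}x_r$ and $\gamma_r=\langle G,y_r\rangle$. Then $y_r$ is a critical point of $\langle G,\cdot\rangle$ on $\{y\in\mathcal X:\operatorname{tr}y=1\}$. Hence the gradient of $\gamma_r$ with respect to $G$ is $y_r$. The relation $q_r'Gq_r=\|q_r\|^s$ gives $\gamma_r>0$ and

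$$\operatorname{tr}x_r=\gamma_r^{-\kappa},\qquad \kappa=2/(2-s).$$

Replace $G$ by $G+\tau\,\mathrm{Id}$, with $\tau$ small. Each $y_r$ remains critical, and $\gamma_r$ becomes $\gamma_r+\tau$. By nondegeneracy, this describes the branch at the new point. Equating the traces of $S$ on the two branches gives

$$\sum_r(\gamma_r+\tau)^{-\kappa}=\sum_r(\gamma_r^*+\tau)^{-\kappa}.$$

Continue this identity analytically to decreasing $\tau$. At the first singularity we see that the smallest members of the two lists agree, with their multiplicities. Cancel them and repeat. The lists $(\gamma_r)$ and $(\gamma_r^*)$ thus agree up to order, for every $G$ in an open set.

On a smaller open set a single reordering works. Taking gradients gives $y_r=y_r^*$, and then $x_r=x_r^*$. This contradiction completes the proof. ∎

## IV. THE NUCLEAR NORM: THEOREM 3

Let $V$ be the linear span of $\mathcal X$. Its dimension is $I(I+1)J(J+1)/4$.

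**THEOREM 3.** *Suppose $p=1$, $\lambda\ge0$, $K\ge IJ\ge2$, and $R>\dim V$. There is a nonempty open set of arrays each of which has infinitely many solutions with at most $R$ triads.*

*Proof.* Now $s=2$, and $f_M=\frac12\operatorname{tr}(ME)+\frac12\operatorname{tr}S$ depends only on $S$. It is a convex function of $S$ with positive definite Hessian. For $M=(\lambda+1)^2\mathrm{Id}$, its minimum is at $S=\mathrm{Id}$.

The identity is a positive multiple of the average of $qq'$ over all unit dyads. So every nonzero linear form on $V$ which is nonnegative on $\mathcal X$ is positive at $\mathrm{Id}$. Hence $\mathrm{Id}$ is interior, in $V$, to the convex cone generated by $\mathcal X$. For all nearby $M$, the minimizer $S$ over $V$ is interior too.

For any $x\in\mathcal X$ and small $\delta>0$, Carathéodory's theorem writes $S-\delta x$ as a sum of at most $\dim V$ members of $\mathcal X$. Adjoining $\delta x$ gives a minimum of $f_M$. So a multiple of any prescribed dyad occurs in some solution. ∎

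## V. THE TANGENT LEMMA

This section is independent of the preceding ones. Differentiating a relation among tangent spaces is a classical device of Terracini, developed in [4] for generic points of a variety. Here the points are not assumed to be generic.

Let $\mathcal A=\mathbb R^I$, $\mathcal B=\mathbb R^J$, $U=\mathcal A\oplus\mathcal B$, and $n=I+J$. We multiply vectors in the symmetric algebra of $U$, which is bigraded by the degrees in $\mathcal A$ and in $\mathcal B$. Let $V$ be its part of bidegree $(2,2)$, and let $[y]$ denote the component of $y$ in $V$. We identify the part of bidegree $(1,1)$ with $\mathcal A\otimes\mathcal B$. In this section a prime merely distinguishes symbols.

Given vectors $e_r=a_r+b_r$ in $U$, for $r=1,\dots,R$, put $T=U^R$. We call the $R$ copies of $U$ *slots*. For $v,w\in T$ define

$$\Gamma v=\sum_r[e_r^3v_r],\qquad v*w=\sum_r[e_r^2v_rw_r].$$

Let $L$ and $N$ be the image and kernel of $\Gamma$. The sign $\equiv$ means congruence modulo $L$.

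**TANGENT LEMMA.** *Let $I\le J$, $\nu\ge1$, and $\eta=I/(100\nu n)$, and suppose $I\ge\eta^{-8}$. Let $\theta=(e_1,\dots,e_R)$, with $R\ge1$, be an analytic map from an open set into $T$. Let $W$ be the image of $d\theta$. Suppose that at every point:*

(i) *$|P|\le\nu\dim\operatorname{span}\{a_rb_r:r\in P\}$ for every set $P$ of indices;*

(ii) *$W+N=T$.*

*Then there are no analytic maps $u_1,\dots,u_R$ into $U$ such that, at every point and for every $r$:*

(iii) *$u_r\notin\operatorname{span}(a_r,b_r)$, and the space $\mathcal W_r=\{w\in U:[e_r^2u_rw]\in L\}$ has dimension at least $n/2$.*

We shall use the following consequences of the hypotheses:

$$\eta\le\frac1{200\nu},\qquad \eta n=\frac I{100\nu},\qquad \frac{32\nu}{\eta^6}\le\frac I{1000\nu},\qquad R\le\nu nI. \tag{8}$$

We begin with a fact of linear algebra. For any subspace $L\subset V$ and any $e=a+b$, let $Y(e)$ be the space of $(1,1)$-parts of those quadratic elements $y$ for which $[e^2y]\in L$. Call $e$ *poor* if $\dim Y(e)>\eta^2n^2$, and *rich* otherwise.

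Let $Z(e)$ be the span of all $u\in U$ with this property: $[e^2uw]\in L$ for all $w$ in some subspace of codimension at most $I/2$.

**PROPOSITION.**

(a) *The dyads $ab$ of the poor points span a space of dimension at most $32\dim L/(\eta^6n^2)$.*

(b) *If $e$ is rich, then $\dim Z(e)\le\eta n$.*

*Both statements remain true, with the same values of $I$, $n$ and $\eta$, if the dimensions of $\mathcal A$ and $\mathcal B$ are each lowered by at most $2$.*

*Proof of the Proposition.* (a) Let the span have dimension $\ell$, and put $\epsilon=\eta^2/4$. Choose $\ell$ matrix entries which are independent as linear forms on this span.

Choose at random $\lceil\epsilon\dim\mathcal A\rceil$ coordinates of $\mathcal A$ and $\lceil\epsilon\dim\mathcal B\rceil$ coordinates of $\mathcal B$. Each entry is retained with probability at least $\epsilon^2$. So there are splittings $\mathcal A=\mathcal A_1\oplus\mathcal A_2$ and $\mathcal B=\mathcal B_1\oplus\mathcal B_2$, with $\dim\mathcal A_1+\dim\mathcal B_1\le2\epsilon n$, such that at least $\epsilon^2\ell$ poor points have independent truncated dyads $\hat a\hat b\in\mathcal A_1\otimes\mathcal B_1$.

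The quadratic elements $y$ that involve only $\mathcal A_2\oplus\mathcal B_2$ have codimension at most $2\epsilon n^2=\eta^2n^2/2$. So, for a poor point, they still contribute a subspace of $Y(e)$ of dimension at least $\eta^2n^2/2$.

For such $y$, the component of $[e^2y]$ in $\mathcal A_1\otimes\mathcal B_1\otimes\mathcal A_2\otimes\mathcal B_2$ is $2\hat a\hat b$ times the $(1,1)$-part of $y$. The spaces obtained in this way from the chosen points are independent. Hence $\dim L\ge\epsilon^2\ell\,\eta^2n^2/2$, which is (a).

(b) Take $k$ generators of $Z(e)$ whose $\mathcal A$-parts $\alpha_1,\dots,\alpha_k$ are independent. The subspace belonging to the $j$th generator meets $\mathcal B$ in a space $\mathcal B_j$ of dimension at least $I/3$, and $\alpha_j\otimes\mathcal B_j\subset Y(e)$. Thus $k\le3\eta^2n^2/I$. The same bound holds for the $\mathcal B$-parts. So $\dim Z(e)\le6\eta^2n^2/I\le\eta n$. ∎

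*Proof of the Tangent Lemma.* Suppose that the $u_r$ exist. We shall construct a subspace $F\subset V$ and obtain contradictory bounds on $\dim(L\cap F)$.

Shrink the domain so that the ranks of the maps and the dimensions of the spaces used below are locally constant. Write $\partial_\xi$ for differentiation in a direction $\xi$. For an analytic $T$-valued map $v$, we have

$$\partial_\xi(\Gamma v)\equiv3\,v*\partial_\xi\theta. \tag{9}$$

Each vector of $N$ extends to an analytic section of $N$. So (9) gives

$$N*W\subset L. \tag{10}$$

This uses only the constancy of the rank of $\Gamma$.

By (ii), there is a projection $\omega$ of $T$ onto $W$, depending analytically on the point, whose kernel lies in $N$. By (10),

$$\omega v*w\equiv\omega v*\omega w\equiv v*\omega w.$$

We express this by saying that $\omega$ is *self-adjoint*. If $\omega_{rj}$ are its blocks, then

$$[e_r^2(\omega_{rj}u)u']\equiv[e_j^2\,u\,(\omega_{jr}u')]. \tag{11}$$

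*Step 1: a nearly invertible block.* Work at one point of the domain. By (i), at least $R/\nu$ of the dyads $a_rb_r$ are independent. The corresponding cubics $a_rb_r^2$ are independent too, as one sees by applying a generic derivative in $\mathcal B$.

The space $L$ contains their products with $\mathcal A$. A monomial of $V$ is the product of a variable of $\mathcal A$ and a cubic monomial in at most two ways. Counting leading monomials gives $\dim L\ge IR/(2\nu)$. Since $\Gamma W=L$, the same bound holds for $\dim W$.

By (i), part (a) of the Proposition, and $\dim L\le nR$, the poor slots have total dimension at most

$$32\nu R/\eta^6\le IR/(1000\nu).$$

The spaces $Z_r=Z(e_r)$ at the rich slots have total dimension at most $IR/(100\nu)$. So $W$ contains a vector which vanishes at the poor slots and does not lie in $\bigoplus Z_r$.

Let $\pi$ be the coordinate projection onto the rich slots. The vector just found is fixed by $\pi\omega\pi$. By (11), each $\omega_{rj}$ maps $Z_j$ into $Z_r$. Hence $\pi\omega\pi$ induces an operator on $\bigoplus_{r\text{ rich}}U/Z_r$, and this operator is not nilpotent. Some power of it therefore has nonzero trace.

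Consequently there are $k\ge1$ and a rich index $r$ such that the $r$th diagonal block $g$ of $(\pi\omega\pi)^k$ has image not contained in $Z_r$. Fix this $r$, and write $e=a+b$ for $e_r$.

Since $\pi$ and $\omega$ are self-adjoint,

$$[e^2(gu)u']\equiv[e^2u(gu')]. \tag{12}$$

In particular, $[e^2(gu)u']\in L$ whenever $u'\in\ker g$. If $g$ had rank at most $I/2$, its image would lie in $Z_r$. So $\operatorname{rank}g>I/2$.

Write $g_{BA}$ for the block of $g$ from $\mathcal A$ to $\mathcal B$, and similarly for the other blocks. Taking $(1,1)$-parts in (12), we find that $Y(e)$ contains

$$\alpha'\otimes g_{BA}\alpha-\alpha\otimes g_{BA}\alpha'\qquad\text{and}\qquad g_{AA}\alpha\otimes\beta-\alpha\otimes g_{BB}\beta$$

for all $\alpha,\alpha'\in\mathcal A$ and $\beta\in\mathcal B$.

If $g_{BA}$ has rank $m$, the elements of the first kind span a space of dimension $\binom I2-\binom{I-m}2\ge mI/3$. So $m\le3\eta^2n^2/I\le\eta n$. Likewise $\operatorname{rank}g_{AB}\le\eta n$. Therefore one of $g_{AA}$ and $g_{BB}$ has rank at least $I/5$.

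The elements of the second kind show that $Y(e)$ contains both $\operatorname{im}g_{AA}\otimes\ker g_{BB}$ and $\ker g_{AA}\otimes\operatorname{im}g_{BB}$. So if either diagonal block has rank at least $I/5$, the other has nullity at most $5\eta^2n^2/I\le\eta n$. Applying this twice, we see that both have nullity at most $\eta n$. Altogether,

$$\operatorname{corank}g\le4\eta n\le I/25. \tag{13}$$

Keep $\pi$, $k$ and $r$ fixed. Then $g$ is analytic, and (13) holds on a neighborhood of the chosen point. We restrict to this neighborhood.

*Step 2: a lower bound.* Let $O_2$ be the space of all $[e^2y]$ with $y$ quadratic, and let $O_1$ be the space of all $[ey]$ with $y$ cubic. Then $O_2\subset O_1$, and $O_1$ is the part of $V$ in the ideal $(a,b)$.

For a fixed $z\in U$, let $\tilde z\in T$ have $z$ in slot $r$ and zeros elsewhere. The vector $(\omega\pi)^k\tilde z$ lies in $W$, so it equals $\partial_\xi\theta$ for some analytic vector field $\xi=\xi(z)$. We have $\partial_\xi e=gz$. Also, for every $v\in T$,

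$$v*\partial_\xi\theta\equiv\big((\pi\omega)^kv\big)*\tilde z\in O_2.$$

By (9), the operator $\partial_\xi$ carries sections of $L$ into $L+O_2$. It therefore carries sections of $L+O_2$ into $L+O_1$.

Write $u_r=u=\alpha+\beta$, and let $w$ be a section of $\mathcal W_r$. Start from $[e^2uw]\in L$. Differentiating along $\xi(z)$ gives

$$[e(gz)uw]\in L+O_2.$$

Differentiating this along $\xi(z')$ gives

$$[(gz')(gz)uw]\in L+O_1. \tag{14}$$

Let $\mathcal A'=\operatorname{span}(a,\alpha)$ and $\mathcal B'=\operatorname{span}(b,\beta)$. Let $F$ be the part of $V$ in the ideal generated by $\mathcal A'$ and $\mathcal B'$. Both $O_1$ and the elements in (14) lie in $F$. So $\dim(L\cap F)$ is at least the dimension of the span of these elements modulo $O_1$.

Suppose that $\alpha\notin\mathbb Ra$; the case $\beta\notin\mathbb Rb$ is symmetric. Reduce modulo the ideal $(a,b,\beta)$. Then $u$ becomes the nonzero vector $\alpha$.

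By (13), the spaces $\mathcal A\cap\operatorname{im}g$ and $\mathcal B\cap\operatorname{im}g$ still have dimension at least $I/2$ after this reduction. By (iii), one of the two projections of $\mathcal W_r$ still has dimension at least $n/4-2\ge n/5$. If it is the projection to $\mathcal B$, take $gz\in\mathcal A$ and $gz'\in\mathcal B$. If it is the projection to $\mathcal A$, take both $gz$ and $gz'$ in $\mathcal B$.

In either case we obtain $\alpha$ times a product of three spaces of linear elements, two of them in $\mathcal B$ and one in $\mathcal A$. Counting leading monomials gives

$$\dim(L\cap F)\ge\frac12\cdot\frac n5\cdot\Big(\frac I2\Big)^2=\frac{nI^2}{40}. \tag{15}$$

This holds throughout the neighborhood.

*Step 3: an upper bound.* After shrinking again, $\mathcal A'$ and $\mathcal B'$ vary analytically and have fixed complements $\bar{\mathcal A}$ and $\bar{\mathcal B}$. Let $\varphi$ be the projection of $U$ onto $\bar{\mathcal A}\oplus\bar{\mathcal B}$ along $\mathcal A'\oplus\mathcal B'$. The kernel of the map it induces on $V$ is $F$.

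Use bars for the objects attached to the projected family $\bar e_j=\varphi e_j$. We may suppose that $\bar\Gamma$ has constant rank. Then (10) holds for this family: $\bar N*\bar W\subset\bar L$.

The spaces $\mathcal A'$ and $\mathcal B'$ depend on at most $2n$ parameters. So the directions $\xi$ with $\partial_\xi\varphi=0$ have codimension at most $2n$. Let $W_0\subset W$ be their image under $d\theta$. Then

$$\varphi W_0\subset\bar W,\qquad\varphi N\subset\bar N.$$

By (ii), the space $T_0=\varphi(W_0+N)$ has codimension at most $2n$ in $\bar T$.

Let $W_1=\{w\in W_0:\Gamma w\in F\}$. Since $\Gamma W=L$,

$$\dim W_1\ge\dim(L\cap F)-2n.$$

The space $\varphi W_1$ lies in both $\bar W$ and $\bar N$. Hence

$$\varphi W_1*T_0\subset\bar L. \tag{16}$$

Enlarge $T_0$ by adjoining whole slots, one at a time, for as long as some slot raises the dimension by more than $I/2$. At most $4n/I$ slots are adjoined. Every remaining slot then has a subspace of codimension at most $I/2$ inside the enlarged space.

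Suppose $v\in\varphi W_1$ vanishes at the adjoined slots. Then (16) shows that $v_j\in Z(\bar e_j)$ for every other $j$, where $Z$ is now formed with respect to $\bar L$.

The projection of $\mathcal A\otimes\mathcal B$ onto $\bar{\mathcal A}\otimes\bar{\mathcal B}$ has a kernel of dimension at most $2n$. By (i) and part (a) of the Proposition, the number of poor $\bar e_j$ is therefore at most

$$\nu\big(32R/(\eta^6n)+2n\big).$$

We count dimension $n$ for each adjoined or poor slot. By part (b), we count dimension $\eta n$ for each other slot. The kernel of $\varphi$ on $T$ has dimension at most $4R$. Thus

$$\dim(L\cap F)\le\eta nR+\frac{32\nu R}{\eta^6}+\Big(2\nu n^2+\frac{4n^2}I+4R+2n\Big).$$

By (8), the first term is at most $nI^2/100$, and the second is at most $nI^2/1000$. The expression in parentheses is at most $nI/\eta$, which is at most $nI^2/1000$. The total is less than $nI^2/40$. This contradicts (15) and proves the lemma. ∎
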